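# Online Convex Optimization under Stochastic Constraints: Constant Violation and the Regret–Backlog Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with arbitrary objectives and i.i.d. inequality and equality constraints. Wei, Yu and Neely obtained $O(\sqrt T)$ regret and constraint violation when Lagrange multipliers exist and are bounded. Under the same condition, we keep the $O(\sqrt T)$ regret and reduce the expected realized violation to $O(1)$, equality constraints included.

We also determine the cost of limiting the *backlog*, the largest violation over all time windows. Backlog $O(B)$ is attainable with regret $O(\sqrt T)+TJ(O(\log T/B))$, where $J$ is the second difference of the value function of the in-hindsight program. An instance-wise lower bound for constant objectives matches this up to the logarithm and an additive $O(\sqrt T)$. In particular, with no smoothness assumption, $O(\sqrt T)$ regret is compatible with backlog $\tilde O(T^{1/4})$ for all but a vanishing fraction of right-hand sides. For nondegenerate linear programs on the probability simplex, the backlog is $O(\log T)$. Neither the exponent $1/4$ nor the order $\log T$ can be improved.

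## 1 Introduction

In online convex optimization (OCO), a decision $\mu^t$ is taken from a compact convex set $\Delta\subseteq\mathbb R^d$ in each slot $t=1,\dots,T$, and a convex objective $f^t$ is disclosed afterwards. The optimal regret against a fixed decision is of order $\sqrt T$ (Zinkevich, 2003). In constrained OCO, each slot also discloses constraint functions, whose sums along the decisions should be nonpositive or zero. Mannor et al. (2009) showed that sublinear regret and violation cannot both be guaranteed for arbitrary constraints.

For fixed constraints, Mahdavi et al. (2012) obtained $O(\sqrt T)$ regret and $O(T^{3/4})$ violation. Yu and Neely (2020) reduced the violation to $O(1)$ under the Slater condition.

For i.i.d. constraints, Yu et al. (2017) proved $O(\sqrt T)$ regret and violation under the Slater condition. Wei, Yu and Neely (2019) extended this to equality constraints and general norms, assuming *sequential existence of Lagrange multipliers* (SELM). Later work went in two directions.

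- Yu, Lee and Lee (2026) removed the regularity condition, with violation $O(\sqrt T\log T)$. In a related model with noisy constraint values and no regularity condition, Aggarwal (2026) showed that the optimal window violation is $\Theta(\sqrt{T\log T})$.
- Kim and Lee (2023) obtained zero cumulative violation of inequalities under the Slater condition.

Zero cumulative violation is achieved by building up a surplus. This is impossible for an equality, and an early surplus does not reduce the violation in a later window. To our knowledge, no bound below $\sqrt T$ was known, at $O(\sqrt T)$ regret against arbitrary objectives, for stochastic equalities or for window violation. The latter governs the number of waiting jobs, or the size of the reserve needed to pace a budget.

Smaller queues are known when the *costs are stationary*. Berry and Gallager (2002) found a square-root law between excess cost and queue length. Neely (2006, 2007) obtained logarithmic and square-root trade-offs by steering queues with perturbed rate targets. Huang and Neely (2011) related queue size to the shape of the dual function, and Huang et al. (2014) added learning. These analyses use a time-invariant optimal policy or multiplier.

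With arbitrary objectives there is no such multiplier, and steering creates a new difficulty. Suppose we mix decisions whose mean constraint values are $\pm\varepsilon$. An estimation error of $T^{-1/2}$ shifts the mixing weights by $T^{-1/2}/\varepsilon$. Time-varying objectives can convert this shift into regret $\sqrt T/\varepsilon$.

### 1.1 Contributions

Theorem 1 implies the three $O(\sqrt T)$ bounds in the main theorem of Wei et al. and strengthens them as follows.

- The expected realized violation is $O(1)$.
- The violation of the mean constraints, which is the quantity displayed in their theorem, is at most $\sigma\sqrt T+O(1)$. Here $\sigma$ is just the noise level. For this quantity the order $\sqrt T$ is unavoidable.
- At regret $O(\sqrt T)$, the backlog is as in the table.

| Instances | Backlog attained | Lower bound in the class |
|---|---|---|
| All | $O(\sqrt T)$ | $\Omega(\sqrt T)$ |
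| Any objectives, all but a fraction $\delta$ of right-hand sides | $O(\delta^{-1/2}T^{1/4}\log T)$ | $\Omega(T^{1/4})$ |
| Unique multiplier, dual error bound of exponent $\beta$ | $O(T^{(1-\beta)/2}\log T)$ | $\Omega(T^{(1-\beta)/2})$ |
| Nondegenerate linear programs on the simplex | $O(\log T)$ | $\Omega(\log T)$ |

The first two improvements come from a simple closing phase. The backlog bound is the main result. Steering with perturbed targets is the idea of Berry and Gallager and of Neely. The new step is to make the mixing weights *affine* in a buffer and to center the buffer with an independent sample. The weights are then unbiased in every slot, up to a negligible error, which removes the term $\sqrt T/\varepsilon$.

Our algorithm is more expensive than that of Wei et al. It stores past functions and solves several convex programs per slot. It also uses their independence assumption in the form that objectives do not react to constraint samples. Section 5 shows that the backlog improvements are impossible otherwise.

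### 1.2 Notation

There are $L$ inequalities and $M$ equalities, and $m=L+M$. Let $\Lambda=\mathbb R^L_+\times\mathbb R^M$, let $\Pi$ be the Euclidean projection onto $\Lambda$, and put $|a|_+=\|\Pi a\|_2$.

Write $a\preceq a'$ if the first $L$ entries of $a-a'$ are nonpositive and the rest are zero. Then $a\preceq\Pi a$. The function $|\cdot|_+$ is subadditive and monotone under $\preceq$, and $\langle y,a\rangle\le\|y\|_2|a|_+$ for $y\in\Lambda$.

Let $\mathcal V=\{\pm\mathbf e_1,\dots,\pm\mathbf e_m\}\subset\mathbb R^m$. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Problem Formulation and Algorithms

### 2.1 Basic definitions

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. Let $\psi:\Delta\to[0,R^2]$, with $R\ge1$, be lower semicontinuous and 1-strongly convex for this norm. A bounded Bregman divergence to a fixed point, divided by its strong convexity modulus, provides such a function.

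We use the following standard bound (Shalev-Shwartz, 2012, Theorem 2.11).

**Lemma 1 (Follow the regularized leader).** *Let $\Psi\ge0$ be lower semicontinuous and $\alpha$-strongly convex on $\Delta$. Let $\phi_1,\dots,\phi_N$ be convex and 1-Lipschitz. If $x_t$ minimizes $\Psi+\sum_{s<t}\phi_s$ over $\Delta$, then for all $u\in\Delta$,*
$$\sum_{t=1}^N\big(\phi_t(x_t)-\phi_t(u)\big)\le\Psi(u)+N/\alpha .$$

### 2.2 Problem formulation

Collect the constraints of slot $t$ in $c^t:\Delta\to\mathbb R^m$. Its first $L$ entries are convex and its last $M$ entries are affine. In the notation of Wei et al., $c^t=(\mathbf g^t,\mathbf h^t-\mathbf b)$. The functions $f^t$ and $c^t$ are observed after $\mu^t$ is chosen.

The $c^t$ are i.i.d. with unknown mean $\bar c$ and are independent of the objective sequence. By conditioning, we treat the objectives as deterministic but unknown. Let $\mathcal F_t$ be generated by $c^1,\dots,c^t$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$.

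**Assumption 1 (Boundedness).** *Each $f^t$ is convex, 1-Lipschitz and $[0,1]$-valued. Moreover, $\|c^t(\mu)\|_2\le1$ and $\|c^t(\mu)-c^t(\mu')\|_2\le\|\mu-\mu'\|$ for all $\mu,\mu'\in\Delta$.*

This follows from Assumption 1 of Wei et al. after shifting the objectives and rescaling. Put $\sigma^2=\sup_\mu\mathbb E\|c^t(\mu)-\bar c(\mu)\|_2^2\le1$.

Let $\bar f=\frac1T\sum_tf^t$. The *value function* of the in-hindsight program is the convex function
$$p(a)=\min\{\bar f(\mu):\mu\in\mathcal U(a)\},\qquad \mathcal U(a)=\{\mu\in\Delta:\bar c(\mu)\preceq a\},$$
with $p(a)=+\infty$ if $\mathcal U(a)$ is empty. Our performance measures are
$$\mathrm{Reg}=\sum_{t=1}^Tf^t(\mu^t)-Tp(0),\qquad \mathrm{Viol}=\Big|\sum_{t=1}^Tc^t(\mu^t)\Big|_+,$$
$$\mathrm{Back}=\max_{0\le s<s'\le T}\Big|\sum_{t=s+1}^{s'}c^t(\mu^t)\Big|_+ .$$

### 2.3 The steering algorithm

The parameters are a margin $\rho\in(0,1]$, a buffer size $B$, and a steering amplitude $\varepsilon\ge0$. Set
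$$\Gamma=\frac{12}\rho,\qquad \ell=\Big\lceil\frac{64R^2}{\rho^2}\Big\rceil,\qquad T_1=\ell\Big(\Big\lfloor\frac T\ell\Big\rfloor-\Big\lceil\frac{24B}{\rho\ell}\Big\rceil\Big).$$

Time is divided in two separate ways. *Frames* are consecutive groups of $\ell$ slots. *Epoch $n$*, for $n=1,2,4,\dots$, consists of the slots $3n<t\le6n$. An epoch is *steered* if $\varepsilon>0$ and $n\ge B^2$. Slots outside steered epochs are *plain*.

In epoch $n$, put $\alpha=\sqrt n/R$ and form three independent averages of past constraints:
$$\hat c_k=\frac1n\sum_{i=(k-1)n+1}^{kn}c^i,\qquad k=1,2,3.$$
For $v\in\mathcal V$, define the nonnegative convex penalty
$$\Phi_v(x)=\max_{\lambda\in\Lambda,\ \|\lambda\|_2\le\Gamma}\Big\{n\langle\lambda,\hat c_1(x)-\varepsilon v\rangle-\frac\alpha2\|\lambda\|_2^2\Big\}.$$

**Algorithm 1.** The vectors $Q,Y,Z\in\mathbb R^m$ start at zero, and $Q$ is reset to zero at the start of every epoch. In slot $t$:

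1. **Plan.** For each $v\in\mathcal V$, compute
$$x_t^v=\operatorname*{argmin}_{x\in\Delta}\ \sum_{3n<s<t}f^s(x)+\Phi_v(x)+\alpha\psi(x).$$
For $t\le3$, use an arbitrary fixed point.

2. **Mix.** Let $\tilde Q_{t-1}=Q_{t-1}\mathbf 1\{\|Q_{t-1}\|_2\le B\}$, and set
$$\pi_t^v=\frac1{2m}\Big(1-\frac{\langle v,\tilde Q_{t-1}\rangle}B\Big),\qquad \hat\mu^t=\sum_v\pi_t^vx_t^v .$$

3. **Play.** Suppose the current frame began after slot $s$. It is a *repair frame* if $\|Z_s\|_2\ge B$ or $s\ge T_1$. Outside repair frames, play $\mu^t=\hat\mu^t$. In a repair frame, let $y=Z_s/\|Z_s\|_2$, or $y=0$ if $Z_s=0$, and play
$$\mu^t=\operatorname*{argmin}_{\mu\in\Delta}\ \sum_{s<i<t}\langle y,c^i(\mu)\rangle+\frac{\sqrt\ell}R\psi(\mu).$$

4. **Update the buffer.** In a plain slot, $Q_t=Y_t=0$. In a steered slot,
$$r_t=\frac1{2m}\sum_v(\hat c_2-\hat c_3)(x_t^v),\qquad \xi_t=\sum_v\pi_t^v\big(c^t(x_t^v)-\hat c_2(x_t^v)+\varepsilon v\big)+r_t,$$
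$$Q_t=Q_{t-1}+\xi_t,\qquad Y_t=Y_{t-1}+\xi_t-\frac{Y_{3n}}{3n}.$$

5. **Update the debt.** Let $D_t=Y_t-Y_{t-1}$ for $t\le T_1$, and $D_t=0$ afterwards. Set
$$Z_t=\Pi\big(Z_{t-1}+c^t(\mu^t)-D_t\big).$$
At the end of slot $T_1$, *merge* the buffer into the debt by replacing $Z_{T_1}$ with $\Pi(Z_{T_1}+Y_{T_1})$.

The weights $\pi_t^v$ sum to one and lie in $[0,1/m]$. In a steered epoch,
$$Y_t=Q_t+\Big(2-\frac t{3n}\Big)Y_{3n}.\tag{1}$$
Thus $Y$ consists of the current buffer and a gradually released remainder of the previous one. Since $\|\xi_t\|_2\le5$ and the previous epoch has $3n/2$ slots, we always have $\|D_t\|_2\le8$.

Steps 1, 2 and 4 do not depend on $Z$ or on the decisions actually played.

### 2.4 The multiplier condition

**Assumption 2 (Margin).** *For all $y\in\Lambda$, $\ \min_{\mu\in\Delta}\langle y,\bar c(\mu)\rangle\le-\rho\|y\|_2$.*

This is a form of Robinson's constraint qualification. SELM requires, among other things, that certain programs with constraint $\bar c(\mu)\preceq0$ have a nonempty bounded set of Lagrange multipliers. The next lemma collects classical consequences.

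**Lemma 2.** *(a) SELM implies Assumption 2, with $\rho>0$ depending only on $\bar c$ and $\Delta$.*

*(b) Under Assumption 2, let $G:\Delta\to[0,1]$ be convex and continuous, and let $\|a\|_2\le\rho/2$. Then $\mathcal U(a)\neq\emptyset$ and*
$$\min_{\mathcal U(a)}G=\max_{\lambda\in\Lambda,\ \|\lambda\|_2\le2/\rho}\ \min_{\mu\in\Delta}\big\{G(\mu)+\langle\lambda,\bar c(\mu)-a\rangle\big\}.\tag{2}$$
*In particular, $\min_{\mathcal U(a)}G\le G(x)+\frac2\rho|\bar c(x)-a|_+$ for every $x\in\Delta$, and $p$ is $(2/\rho)$-Lipschitz on the ball of radius $\rho/2$.*

Our bounds involve the *Jensen gap*
$$J(\varepsilon)=\frac1{2m}\sum_{v\in\mathcal V}p(\varepsilon v)-p(0).$$
It is nonnegative and nondecreasing, and it is at most $2\varepsilon/\rho$ for $\varepsilon\le\rho/2$. It depends on the objectives only through their average over the whole horizon. The algorithm does not know it.

## 3 Main results

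**Theorem 1.** *There are absolute constants $C_0,C$ with the following property. Suppose Assumptions 1 and 2 hold, $T\ge3$, and*
$$C_0\,mR^2\rho^{-3}\ln T\le B\le\sqrt T.\tag{3}$$
*Run Algorithm 1 with either $\varepsilon=0$ or $\varepsilon=1200\,m\ln T/B$. Put $K=CR^2\rho^{-3}\ln(2/\rho)$. Then*
$$\mathbb E\,\mathrm{Reg}\le\frac{CR\sqrt T}{\rho^2}+\begin{cases}3T/(\rho B),&\varepsilon=0,\\ TJ(\varepsilon),&\varepsilon>0,\end{cases}$$
$$\mathbb E\,\mathrm{Back}\le13B,\qquad \mathbb E\,\mathrm{Viol}\le K,\qquad \mathbb E\Big|\sum_{t=1}^T\bar c(\mu^t)\Big|_+\le\sigma\sqrt T+K.$$

Taking $B=\sqrt T$ and $\varepsilon=0$ gives the bounds of Wei et al. together with constant realized violation. With this choice, (3) fails only for boundedly many $T$. Knowledge of $\rho$ is not needed, as shown in Section 7.6.

The next two corollaries bring the backlog below $\sqrt T$. Both use $\varepsilon>0$ and are proved in Section 7.5.

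**Corollary 1 (Most right-hand sides).** *Fix any objective sequence. Suppose Assumptions 1 and 2 hold for the constraints $c^t-b$ for every $b\in[-\tau,\tau]^m$. Let $\delta\in(0,1)$, and suppose $B=1200\,m\,\delta^{-1/2}T^{1/4}\ln T$ satisfies (3). Then $\mathbb E\,\mathrm{Back}\le13B$ for every $b$ in the cube. For all $b$ outside a subset of relative volume at most $\delta$,*
$$\mathbb E\,\mathrm{Reg}\le\Big(\frac{CR}{\rho^2}+\frac1{\rho\tau}\Big)\sqrt T .$$

Every instance satisfying Assumptions 1 and 2 has such a cube after rescaling: halve $c^t$, take $\tau=\rho/(4\sqrt m)$, and use the margin $\rho/4$.

For an infinite objective sequence, take $\delta=1/\ln^2T$ and apply the Borel–Cantelli lemma. For *almost every* $b$, the regret is then $O(\sqrt T)$ and the backlog is $O(T^{1/4}\log^2T)$ along the horizons $T=2^k$.

**Corollary 2 (Dual error bound).** *Let $q(\lambda)=\min_\mu\{\bar f(\mu)+\langle\lambda,\bar c(\mu)\rangle\}$, with maximizer $\lambda^*$ over $\Lambda$. Suppose there are $\beta\in(0,1]$ and $K_1$, independent of $T$, such that*
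$$\|\lambda-\lambda^*\|_2\le K_1\big(q(\lambda^*)-q(\lambda)\big)^\beta\qquad(\lambda\in\Lambda,\ \|\lambda\|_2\le2/\rho).$$
*Then a suitable $B$ gives $\mathbb E\,\mathrm{Reg}=O(\sqrt T)$ and $\mathbb E\,\mathrm{Back}=O(T^{(1-\beta)/2}\log T)$.*

Throughout the proof of Theorem 1, $C_0$ is large enough that (3) implies
$$\varepsilon\le\rho/8,\qquad B\ge z_0:=162\ell/\rho,\qquad T-T_1\le26B/\rho<T.$$

### 3.1 Proof of regret bound

The lemmas below are proved in the Supplement. The first says that each plan has small regret and is nearly feasible for its own target.

**Lemma 3.** *In epoch $n$, for every $v\in\mathcal V$ and every fixed $u\in\mathcal U(\varepsilon v)$,*
$$\mathbb E\sum_{t\text{ in the epoch}}\big(f^t(x_t^v)-f^t(u)\big)\le5R\sqrt n .$$
*In every slot of the epoch, $\mathbb E|\bar c(x_t^v)-\varepsilon v|_+\le CR/(\rho\sqrt n)$.*

The second says that the buffer stays small.

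**Lemma 4.** *There is an event $\mathcal A$ of probability at least $1-2T^{-5}$ on which, for all $t$,*
$$\|Q_t\|_2\le B,\qquad\|Y_t\|_2\le2B,\qquad\|\mathbb E_{t-1}D_t\|_2\le\rho/4.$$

The third is the central step. Although the weights respond to the noise, the expected cost in each slot is essentially at most that of uniform weights.

**Lemma 5.** *For every $t$, $\ \mathbb Ef^t(\hat\mu^t)\le\frac1{2m}\sum_v\mathbb Ef^t(x_t^v)+10T^{-3}$.*

Apply Lemma 3 in every epoch, with $u$ a minimizer of $\bar f$ on $\mathcal U(\varepsilon v)$. The sum of $\sqrt n$ over all epochs is at most $C\sqrt T$. Hence Lemma 5 gives
$$\mathbb E\sum_{t=1}^Tf^t(\hat\mu^t)\le Tp(0)+TJ(\varepsilon)+CR\sqrt T.\tag{4}$$

It remains to count the repair slots.

**Convention.** To analyze $Z$, we modify the run in two ways. We replace $D_t$ by zero in Step 5 whenever the predictable condition $\|\mathbb E_{t-1}D_t\|_2\le\rho/4$ fails. We also omit the merge if $\|Y_{T_1}\|_2>2B$.

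The modified and true runs agree on $\mathcal A$, and they always have the same $x_t^v,\hat\mu^t,Q_t,Y_t$. Regret, backlog and violation are at most $T$ in absolute value, so their expectations change by $O(T^{-4})$. Lemmas 6 and 7 and Section 3.2 concern the modified run.

**Lemma 6.** *If a complete repair frame starts after slot $s$ and $\|Z_s\|_2\ge z_0$, then*
$$\mathbb E_s\|Z_{s+\ell}\|_2^2\le\|Z_s\|_2^2-\tfrac12\rho\ell\|Z_s\|_2 .$$
*If $s+\ell=T_1$, the left side refers to the value before the merge.*

**Lemma 7.** *Let $N_0$ be the number of plain slots. The expected number of repair slots up to $T_1$ is at most $CR\rho^{-2}\sqrt T+3N_0/(\rho B)$.*

Each repair slot adds at most one to the cost in (4). There are at most $26B/\rho$ slots after $T_1$. If $\varepsilon=0$, then $N_0=T$ and $J(0)=0$. If $\varepsilon>0$, then $N_0\le6B^2$, so $N_0/B\le6\sqrt T$. The regret bound follows. ∎

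### 3.2 Proof of constraint violations

Let $W_t=Z_t+Y_t$ for $t<T_1$, and let $W_t=Z_t$ from the merge onwards. On $\mathcal A$, Step 5 and the relation $a\preceq\Pi a$ give $c^t(\mu^t)\preceq W_t-W_{t-1}$. Telescoping shows that, on $\mathcal A$,
$$\mathrm{Back}\le2\max_t\|Z_t\|_2+4B,\qquad \mathrm{Viol}\le\|Z_T\|_2.\tag{5}$$

We bound $Z$ by the exponential drift method of Hajek (1982). Apart from the merge, $Z$ moves by at most $9$ per slot. Under the hypothesis of Lemma 6, Jensen's inequality gives
$$\mathbb E_s\|Z_{s+\ell}\|_2\le\|Z_s\|_2-\rho\ell/4.$$
Put $\theta=\rho/(324\ell)$. Hoeffding's lemma then yields
$$\mathbb E_s\,e^{\theta(\|Z_{s+\ell}\|_2-\|Z_s\|_2)}\le e^{-\theta\rho\ell/4+81\theta^2\ell^2/2}=e^{-\theta\rho\ell/8}=:\nu .$$
Here $\nu=e^{-\rho^2/2592}$, so $1/(1-\nu)\le C/\rho^2$.

Write $M_s=\mathbb Ee^{\theta\|Z_s\|_2}$ at frame boundaries. Before $T_1$, either the drift bound applies or $\|Z_s\|_2<B$. Therefore
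$$M_{s+\ell}\le\nu M_s+2e^{\theta B},\qquad\text{and so}\qquad M_s\le C\rho^{-2}e^{\theta B}.$$

The merge multiplies this bound by at most $e^{2\theta B}$. After it, either the drift bound applies or $\|Z_s\|_2<z_0$. Since $\theta z_0=1/2$, we get $M_{s+\ell}\le\nu M_s+2$, and hence
$$M_{T_1+k\ell}\le C\rho^{-2}\big(\nu^ke^{3\theta B}+1\big).\tag{6}$$

Sum these exponential moments over all frame boundaries and apply Jensen's inequality. By (3),
$$\mathbb E\max_t\|Z_t\|_2\le3B+\theta^{-1}\ln(CT/\rho^2)+9\ell\le4B.$$
Together with (5), this gives $\mathbb E\,\mathrm{Back}\le13B$.

At the last frame boundary, $k\ge24B/(\rho\ell)$, so $\nu^ke^{3\theta B}\le1$. Thus (6) gives
$$\mathbb E\|Z_T\|_2\le\theta^{-1}\ln(C/\rho^2)+9\ell,$$
and $\mathbb E\,\mathrm{Viol}\le K$ follows.

Finally, in the true run, $\sum_t(c^t(\mu^t)-\bar c(\mu^t))$ is a martingale with second moment at most $\sigma^2T$. Subadditivity of $|\cdot|_+$ gives the last bound of Theorem 1. ∎

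## 4 The probability simplex case

Let $\Delta$ be the probability simplex, with vertices $u_1,\dots,u_d$ and the norm $\|\cdot\|_1$. Take $\psi$ to be the KL divergence to the uniform distribution, so that $R^2=\max\{1,\ln d\}$. Algorithm 1 applies without change.

When the constraints are affine, define
$$P_{I,I'}=\operatorname{conv}\{\bar c(u_i):i\in I\}+\operatorname{cone}\{\mathbf e_j:j\in I'\}$$
for nonempty $I\subseteq\{1,\dots,d\}$ and for $I'\subseteq\{1,\dots,L\}$. Let $\mathcal N$ be the union of those $P_{I,I'}$ whose dimension is less than $m$.

Call the constraints *nondegenerate* if $\varepsilon_0:=\operatorname{dist}(0,\mathcal N)>0$. This condition does not involve the objectives. Since $\mathcal N$ is a closed null set, it holds for almost every right-hand side.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold on the simplex with $d\ge2$. Regard $m$ and $\rho$ as fixed, and let $T$ be large enough for the choices below to satisfy (3).*

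*(a) With $B=\sqrt T$ and $\varepsilon=0$,*
$$\mathbb E\,\mathrm{Reg}=O\big(\sqrt{T\log d}\big),\qquad \mathbb E\,\mathrm{Viol}=O(\log d),\qquad \mathbb E\Big|\sum_t\bar c(\mu^t)\Big|_+\le\sigma\sqrt T+O(\log d).$$

*(b) Suppose the objectives and constraints are affine and the constraints are nondegenerate. Take $\varepsilon>0$ and $B=m\max\{C_0R^2\rho^{-3},\,1200/\varepsilon_0\}\ln T$. Then the bounds in (a) hold, and in addition*
$$\mathbb E\,\mathrm{Back}=O\big((\log d+1/\varepsilon_0)\log T\big).$$

For comparison, Wei et al. obtain regret $O(\sqrt T\log d)$ and mean violation $O(\sqrt T\log(Td))$ on the simplex.

*Proof.* Part (a) is Theorem 1. In part (b) we have $\varepsilon\le\varepsilon_0$, and it suffices to show that $J(\varepsilon)=0$.

Take an optimal primal–dual pair $(\mu^*,\lambda^*)$ for $p(0)$. Let $I$ be the support of $\mu^*$, and let $I'$ index its slack inequalities. Then $0\in P_{I,I'}$, so this polyhedron is full-dimensional. Its proper faces have the same form and smaller dimension, so they lie in $\mathcal N$. It therefore contains the ball of radius $\varepsilon_0$.

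Any $a$ in that ball can be written as $\bar c(\mu)+w$, where $\mu$ is supported on $I$ and $w\ge0$ is supported on $I'$. By complementary slackness, $\langle\lambda^*,w\rangle=0$ and $\bar f(\mu)+\langle\lambda^*,\bar c(\mu)\rangle=p(0)$. Hence $p(a)\le p(0)-\langle\lambda^*,a\rangle$. Averaging over $a=\varepsilon v$ gives $J(\varepsilon)=0$. ∎

## 5 Lower bounds

The Jensen gap is necessary on every instance with a constant objective and noise in all directions. The following is a version of the arguments of Berry and Gallager (2002) and Neely (2007) that requires no curvature assumption.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $f^t=f$ for all $t$. Suppose also that $\operatorname{Var}\langle y,c^t(\mu)\rangle\ge\sigma_0^2>0$ for every $\mu\in\Delta$ and every unit vector $y\in\mathbb R^m$. Consider any algorithm, possibly randomized and knowing both $f$ and the constraint distribution. If $\mathbb E\,\mathrm{Back}\le B$ with $B\ge1/\rho$, then*
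$$\mathbb E\,\mathrm{Reg}\ge TJ\Big(\frac{\sigma_0^2}{192\sqrt m\,B}\Big)-\frac{12\sqrt m\,B}\rho .$$

We first bound the drift needed to confine a noisy process.

**Lemma 8.** *Let $X_0=0$ and $X_t=X_{t-1}+d_t+N_t$. Here $d_t$ is predictable, and $N_t$ is a martingale difference with conditional variance at least $\sigma_0^2$. Suppose $|d_t|,|N_t|\le2$ and $\mathbb E|X_t|\le A$ for all $t$, with $A\ge1$. Then*
$$\sum_{t=1}^T\mathbb E\max\{d_t,0\}\ge\frac{\sigma_0^2T}{48A}-A .$$

*Proof.* Let $H(x)=x^2/(12A)$ for $|x|\le6A$, and $H(x)=|x|-3A$ otherwise. This function is convex, 1-Lipschitz and at most $|x|$.

If $|X_{t-1}|\le2A$, then $X_{t-1}$ and $X_t$ both lie in the quadratic region. Consequently,
$$\mathbb E_{t-1}H(X_t)\ge H(X_{t-1})-|d_t|+\frac{\sigma_0^2}{12A}\mathbf 1\{|X_{t-1}|\le2A\}.$$
The indicator has mean at least $1/2$. Summing gives $\sum_t\mathbb E|d_t|\ge\sigma_0^2T/(24A)-A$. Add $\sum_t\mathbb Ed_t=\mathbb EX_T\ge-A$ and divide by two. ∎

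*Proof of Theorem 3.* Include the algorithm's randomness in $\mathcal F_0$. Put $A=2\sqrt mB$ and $\varepsilon=\sigma_0^2/(96A)<\rho/2$.

Define $U_0=0$ and $U_t=\Pi U_{t-1}+c^t(\mu^t)$. Each coordinate of $\Pi U_t$ is either zero or a window sum of that constraint, and it is nonnegative for an inequality. Hence $\|U_t\|_2\le\sqrt m\,\mathrm{Back}+1$, and $\mathbb E\|U_t\|_2\le A$.

The conditional mean increment of $U$ is
$$a_t=\bar c(\mu^t)+\Pi U_{t-1}-U_{t-1}.$$
It satisfies $\|a_t\|_2\le2$ and $\bar c(\mu^t)\preceq a_t$. In particular, $f(\mu^t)\ge p(a_t)$.

Take $g\in\partial p(0)$, and let $\phi(a)=p(a)-p(0)-\langle g,a\rangle\ge0$. Choose $v\in\mathcal V$ with $\phi(\varepsilon v)\ge J(\varepsilon)$, and take $y\in\partial\phi(\varepsilon v)$. By Lemma 2, $\|g\|_2\le2/\rho$ and $\|y\|_2\le4/\rho$. The subgradient inequality, together with $\phi\ge0$ and $\phi(0)=0$, gives
$$\varepsilon\|y\|_2\ge J(\varepsilon),\qquad\phi(a)\ge\max\{\langle y,a\rangle,0\}-\varepsilon\|y\|_2 .$$

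If $y\ne0$, Lemma 8 applied to $\langle y,U_t\rangle/\|y\|_2$ shows that $\sum_t\mathbb E\phi(a_t)\ge\|y\|_2(\varepsilon T-A)$. This also holds when $y=0$. Therefore
$$\mathbb E\,\mathrm{Reg}\ge\sum_t\mathbb E\phi(a_t)+\langle g,\mathbb EU_T\rangle\ge TJ(\varepsilon)-6A/\rho .\qquad∎$$

**Examples.** Let $\Delta=[-1,1]$, which is a reparametrized two-point simplex. Take one equality constraint $c^t(\mu)=\mu/4+\gamma^t/2$, where the $\gamma^t$ are independent uniform signs. For a constant objective $f$, we have $p(a)=f(4a)$.

1. Let $f(\mu)=(1-\beta)|\mu|^{1/(1-\beta)}$ with $0\le\beta<1$. Then $J(\varepsilon)=(1-\beta)(4\varepsilon)^{1/(1-\beta)}$. By Theorem 3, regret $O(\sqrt T)$ forces backlog $\Omega(T^{(1-\beta)/2})$. For $\beta>0$ the hypothesis of Corollary 2 holds, since $q$ is concave and equals $-\beta|\lambda/4|^{1/\beta}$ on $[-4,4]$. The case $\beta=0$ shows that Corollary 1 needs an exceptional set.

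2. For $f(\mu)=\mu^2/2$, every shift $|b|\le1/8$ has $J(\varepsilon)=8\varepsilon^2$. Thus backlog $\Omega(T^{1/4})$ is necessary for all these right-hand sides.

3. Whenever $\gamma^t=1$, every decision has $c^t\ge1/4$. The longest run of ones therefore forces expected backlog $\Omega(\log T)$, whatever the objectives. These constraints are nondegenerate.

4. Suppose objectives may react to the observed history. Let $d_t$ be the conditional mean of $\mu^t/4$ given that history, and take $f^t(\mu)=(1+\mu\operatorname{sign}d_t)/2$. These objectives are affine, so $J=0$. Yet if $\mathbb E\,\mathrm{Back}\le B$ with $B\ge1$, Lemma 8 gives
$$\mathbb E\,\mathrm{Reg}=2\sum_t\mathbb E|d_t|\ge\frac T{96B}-2B.$$
So independence is necessary for backlog $o(\sqrt T)$ at regret $O(\sqrt T)$.

5. Give the signs mean $\pm1/(4\sqrt T)$. By Pinsker's inequality, the two laws of the sign sequence are within total variation $1/2$. For any fixed decisions, the two values of $\sum_t\bar c(\mu^t)$ differ by $\sqrt T/4$. So under one of the laws, $\mathbb E|\sum_t\bar c(\mu^t)|\ge\sqrt T/16$.

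## 6 Conclusions

Bounded Lagrange multipliers suffice for $O(\sqrt T)$ regret with constant realized violation of stochastic equalities and inequalities. The further cost of a small backlog is governed by the Jensen gap of the in-hindsight value function. For most right-hand sides, this lowers the backlog from $\sqrt T$ to $\tilde O(T^{1/4})$.

Two questions remain open. The first is whether the logarithm in Corollary 1 can be removed. The second is whether $B$ can be selected online, so that one run has $O(\sqrt T)$ regret on every instance and the smaller backlog on most.

## 7 Supplement

### 7.1 Proof of Lemma 2

(a) Let $q$ be one of the dual functions in SELM, with maximizer $\lambda^*$. Suppose a unit vector $y\in\Lambda$ had $\min_\mu\langle y,\bar c(\mu)\rangle\ge0$. Then $q(\lambda^*+sy)\ge q(\lambda^*)$ for every $s\ge0$, so the multiplier set would be unbounded.

Thus the continuous function $y\mapsto\min_\mu\langle y,\bar c(\mu)\rangle$ is negative on the compact set of unit vectors of $\Lambda$. Take $-\rho$ to be its maximum there.

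(b) Since $\Delta$ is compact, the minimax theorem gives (2) with a supremum over all $\lambda\in\Lambda$, where the left side is $+\infty$ if $\mathcal U(a)$ is empty. The inner minimum is nonnegative at $\lambda=0$. By Assumption 2, it is at most $1-\rho\|\lambda\|_2/2$. So the supremum is finite and is attained where $\|\lambda\|_2\le2/\rho$. The two remaining claims follow directly from (2). ∎

### 7.2 Proof of Lemma 3

The proof uses algorithmic stability (Bousquet and Elisseeff, 2002), in the saddle-point form of Zhang et al. (2021). The second-moment calculation follows Feldman and Vondrák (2018) and Bousquet et al. (2020).

**Regret.** For a fixed $u\in\mathcal U(\varepsilon v)$,
$$\mathbb E\Phi_v(u)\le\frac{n^2}{2\alpha}\,\mathbb E\|\hat c_1(u)-\bar c(u)\|_2^2\le\frac{R\sqrt n}2.\tag{7}$$
Apply Lemma 1 with $\Psi=\Phi_v+\alpha\psi$. The expected regret is at most $R\sqrt n/2+\alpha R^2+3n/\alpha\le5R\sqrt n$.

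**Stability.** Fix $t$, and put $G=\sum_{3n<s<t}f^s$. The plan $x=x_t^v$ is the primal part of the saddle point $(x,\lambda)$ of
$$S(x,\lambda)=G(x)+\alpha\psi(x)+\sum_{i=1}^n\langle\lambda,c^i(x)-\varepsilon v\rangle-\frac\alpha2\|\lambda\|_2^2,$$
where $\lambda\in\Lambda$ and $\|\lambda\|_2\le\Gamma$.

Replace one $c^i$ by another constraint function satisfying Assumption 1. Let $S'$ and $(x',\lambda')$ be the resulting function and saddle point, and let $h$ be the old constraint minus the new one. Strong convexity and strong concavity give
$$\begin{aligned}\alpha\big(\|x-x'\|^2+\|\lambda-\lambda'\|_2^2\big)&\le S(x',\lambda)-S(x,\lambda')+S'(x,\lambda')-S'(x',\lambda)\\&=\langle\lambda,h(x')\rangle-\langle\lambda',h(x)\rangle\\&\le2\Gamma\|x-x'\|+2\|\lambda-\lambda'\|_2 .\end{aligned}$$
Hence $\|x-x'\|\le\gamma:=3\Gamma/\alpha$.

**Generalization.** Let $x^{(i)}$ be the plan with $c^i$ replaced by the zero function. Let $x^{(ij)}$ be the plan with both $c^i$ and $c^j$ so replaced. Put
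$$g_i=(c^i-\bar c)(x^{(i)}),\qquad g_{ij}=(c^i-\bar c)(x^{(ij)}).$$
For $i\neq j$, both $g_i$ and $g_{ij}$ have mean zero when integrated over $c^i$, while $g_{ji}$ does not depend on $c^i$. The same holds with $i$ and $j$ exchanged. Therefore
$$\mathbb E\langle g_i,g_j\rangle=\mathbb E\langle g_i-g_{ij},\,g_j-g_{ji}\rangle\le4\gamma^2 .$$
Also $\mathbb E\|g_i\|_2^2\le1$ and $\|(c^i-\bar c)(x)-g_i\|_2\le2\gamma$. It follows that
$$\mathbb E\|\hat c_1(x)-\bar c(x)\|_2\le n^{-1/2}+4\gamma.\tag{8}$$

**Feasibility.** Let $u$ minimize $G$ on $\mathcal U(\varepsilon v)$. This point is deterministic. Put $e=|\bar c(x)-\varepsilon v|_+$. Lemma 2(b) applied to $G/(3n)$, the definition of $\Phi_v$, and the optimality of $x$ give, respectively,
$$G(u)\le G(x)+n\Gamma e/2,$$
$$\Phi_v(x)\ge n\Gamma\big(e-\|\hat c_1(x)-\bar c(x)\|_2\big)-\alpha\Gamma^2/2,$$
$$G(x)+\Phi_v(x)\le G(u)+\Phi_v(u)+\alpha R^2.$$
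Combining these,
$$\tfrac12n\Gamma e\le n\Gamma\|\hat c_1(x)-\bar c(x)\|_2+\tfrac12\alpha\Gamma^2+\Phi_v(u)+\alpha R^2.$$
By (7) and (8), $\mathbb Ee\le CR/(\rho\sqrt n)$. ∎

### 7.3 Proofs of Lemmas 4 and 5

In plain slots, $Q=Y=0$ and the weights are uniform, so both claims are immediate. Consider a steered epoch $n$. Its plans are $\mathcal F_n$-measurable. Put $\kappa=\varepsilon/(mB)$ and
$$\eta_t^v=(\bar c-\hat c_2)(x_t^v),\qquad \zeta_t=\frac1{2m}\sum_v(\bar c-\hat c_3)(x_t^v),\qquad A_t=\kappa I+\frac1{2mB}\sum_v\eta_t^vv^{\mathsf T}.$$
Since $\sum_vv=0$ and $\sum_vvv^{\mathsf T}=2I$, Step 4 gives the exact identity
$$\mathbb E_{t-1}\xi_t=\zeta_t-A_t\tilde Q_{t-1}.\tag{9}$$

*Proof of Lemma 4.* Call the epoch *accurate* if
$$\|(\hat c_k-\bar c)(x_t^v)\|_2\le\frac\varepsilon{8m}\qquad\text{for }k=2,3,\text{ all }v,\text{ and all its slots }t.$$
This event belongs to $\mathcal F_{3n}$.

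Given $\mathcal F_n$, each of these norms has mean at most $n^{-1/2}$. By McDiarmid's inequality, it exceeds $n^{-1/2}+s$ with probability at most $e^{-ns^2/2}$. Since $n\ge B^2$, we have $\varepsilon/(8m)\ge150\ln T/\sqrt n$. A union bound over at most $4mT$ norms shows that all steered epochs are accurate with probability at least $1-T^{-5}$.

In an accurate epoch,
$$\|A_t-\kappa I\|_{\rm op}\le\kappa/8,\qquad\|\zeta_t\|_2\le\kappa B/8.\tag{10}$$
Suppose $B/2\le\|Q_{t-1}\|_2\le B$. We use the inequality
$$\|Q+\xi\|_2\le\|Q\|_2+\frac{\langle Q,\xi\rangle}{\|Q\|_2}+\frac{\|\xi\|_2^2}{2\|Q\|_2}.$$
With (9), (10) and $\|\xi_t\|_2\le5$, it gives
$$\mathbb E_{t-1}\|Q_t\|_2-\|Q_{t-1}\|_2\le-\frac{7\kappa B}{16}+\frac{\kappa B}8+\frac{25}B\le-\frac\varepsilon{4m}.$$

Let $\vartheta=\varepsilon/(50m)$. By Hoeffding's lemma, $e^{\vartheta\|Q_t\|_2}$ is a supermartingale until $\|Q_t\|_2$ leaves $[B/2,B]$. To exceed $B$, the norm must cross this interval from a value at most $B/2+5$. For each starting slot, such a crossing has probability at most
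$$e^{-\vartheta(B/2-5)}\le e^{-\varepsilon B/(200m)}=T^{-6}.$$

Let $\mathcal A$ be the event that all steered epochs are accurate and $\|Q_t\|_2\le B$ throughout. Then $\mathbb P(\mathcal A^c)\le2T^{-5}$.

On $\mathcal A$, (1) gives $\|Y_{3n}\|_2\le B$ and $\|Y_t\|_2\le2B$. Finally, (9) and (10) give
$$\|\mathbb E_{t-1}D_t\|_2\le\tfrac54\kappa B+\frac B{3n}\le2\varepsilon\le\frac\rho4.\qquad∎$$

*Proof of Lemma 5.* The matrices $A_t$ are $\mathcal F_{2n}$-measurable. The average $\hat c_3$ is independent of $\mathcal F_{2n}$, so $\mathbb E[\zeta_t|\mathcal F_{2n}]=0$. Put
$$q_t=\mathbb E[Q_t|\mathcal F_{2n}],\qquad e_t=\mathbb E[Q_t-\tilde Q_t|\mathcal F_{2n}],\qquad P=\mathbb P(\mathcal A^c|\mathcal F_{2n}).$$
After the reset, $q_{3n}=0$. By (9),
$$q_t=(I-A_t)q_{t-1}+A_te_{t-1}.$$
Since $\|Q_t\|_2\le5T$ always and $Q_t=\tilde Q_t$ on $\mathcal A$, we have $\|e_t\|_2\le5TP$.

Suppose $\|\eta_t^v\|_2\le\varepsilon/(8m)$ throughout the epoch. Then $I-A_t$ and $A_t$ have operator norm at most one, and the recursion gives
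$$\big\|\mathbb E[\tilde Q_t|\mathcal F_{2n}]\big\|_2=\|q_t-e_t\|_2\le5T^2P.$$
Otherwise $P=1$, and the same bound is trivial. Hence
$$\mathbb E\big\|\mathbb E[\tilde Q_t|\mathcal F_{2n}]\big\|_2\le10T^{-3}.$$

The numbers $f^t(x_t^v)$ lie in $[0,1]$ and are $\mathcal F_{2n}$-measurable. By convexity,
$$\mathbb Ef^t(\hat\mu^t)\le\frac1{2m}\sum_v\mathbb E\Big[f^t(x_t^v)\Big(1-\frac{\langle v,\mathbb E[\tilde Q_{t-1}|\mathcal F_{2n}]\rangle}B\Big)\Big],$$
which proves the claim. ∎

### 7.4 Proofs of Lemmas 6 and 7

Write $w_t=c^t(\mu^t)-D_t$, so that $Z_t=\Pi(Z_{t-1}+w_t)$ and $\|w_t\|_2\le9$.

*Proof of Lemma 6.* We have
$$\|Z_t\|_2^2\le\|Z_{t-1}\|_2^2+2\langle Z_{t-1},w_t\rangle+81,\qquad\|Z_{s+i}-Z_s\|_2\le9i.$$
Summing over the frame gives
$$\|Z_{s+\ell}\|_2^2\le\|Z_s\|_2^2+2\|Z_s\|_2\sum_{t=s+1}^{s+\ell}\langle y,w_t\rangle+81\ell^2.$$

The functions $\langle y,c^t(\cdot)\rangle$ are convex and 1-Lipschitz. By Lemma 1, the repair decisions have regret at most $2R\sqrt\ell\le\rho\ell/4$ for them. Given $\mathcal F_s$, compare with a minimizer of $\langle y,\bar c(\cdot)\rangle$. Assumption 2 and the bound $\|\mathbb E_{t-1}D_t\|_2\le\rho/4$ give
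$$\mathbb E_s\sum_{t=s+1}^{s+\ell}\langle y,w_t\rangle\le-\rho\ell+\frac{\rho\ell}4+\frac{\rho\ell}4=-\frac{\rho\ell}2.$$
The claim follows because $81\ell^2\le\rho\ell\|Z_s\|_2/2$ when $\|Z_s\|_2\ge z_0$. ∎

*Proof of Lemma 7.* We track the potential $\mathcal L(z)=(B^2+\|z\|_2^2)^{1/2}$ up to the merge.

**Repair frames.** These start with $\|Z_s\|_2\ge B\ge z_0$. By Lemma 6 and concavity of the square root, the potential decreases in conditional expectation by at least
$$\frac{\rho\ell\|Z_s\|_2}{4\mathcal L(Z_s)}\ge\frac{\rho\ell}6.$$

**Plain slots outside repair frames.** Here $w_t=c^t(\hat\mu^t)$, so
$$\mathbb E_{t-1}\mathcal L(Z_t)-\mathcal L(Z_{t-1})\le\frac{2\langle Z_{t-1},\bar c(\hat\mu^t)\rangle+1}{2\mathcal L(Z_{t-1})}\le|\bar c(\hat\mu^t)|_++\frac1{2B}.$$
The weights are uniform, so $\bar c(\hat\mu^t)\preceq\frac1{2m}\sum_v(\bar c(x_t^v)-\varepsilon v)$. For $t>3$, Lemma 3 gives $\mathbb E|\bar c(\hat\mu^t)|_+\le CR/(\rho\sqrt n)$.

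**Steered slots outside repair frames.** The potential increases by at most $|w_t|_+$. Unless $D_t$ was replaced under the convention, convexity of the constraints gives
$$w_t\preceq\sum_v\pi_t^v\big(\hat c_2(x_t^v)-\varepsilon v\big)-r_t+\frac{Y_{3n}}{3n}.$$
The current sample $c^t$ has cancelled from the right side. We now use four facts:

- $\pi_t^v\le1/m$;
- the feasibility bound of Lemma 3;
- $\mathbb E\|(\hat c_k-\bar c)(x_t^v)\|_2\le n^{-1/2}$ for $k=2,3$;
- $\|Y_{3n}\|_2\le B\le\sqrt n$ on $\mathcal A$.

They bound the expected contribution of the slot by $CR/(\rho\sqrt n)+CT^{-5}$, where the last term covers $\mathcal A^c$.

**Summation.** The potential starts at its minimum value $B$. Since $n\ge t/6$, the sum of $n^{-1/2}$ over all slots is at most $C\sqrt T$. Hence
$$\frac\rho6\,\mathbb E[\text{number of repair slots up to }T_1]\le\frac{CR\sqrt T}\rho+\frac{N_0}{2B}.\qquad∎$$

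### 7.5 Proofs of the corollaries

*Proof of Corollary 1.* The instance with shift $b$ has value function $a\mapsto p(b+a)$. Denote its Jensen gap by $J_b$. Let $\phi$ be the restriction of $p$ to a coordinate line through the cube. Then
$$\begin{aligned}&\int_{-\tau}^\tau\big(\phi(s+\varepsilon)+\phi(s-\varepsilon)-2\phi(s)\big)\,ds\\&\quad=\int_0^\varepsilon\big(\phi(\tau+u)-\phi(\tau+u-\varepsilon)-\phi(-\tau+u)+\phi(-\tau+u-\varepsilon)\big)\,du\le\frac{4\varepsilon^2}\rho ,\end{aligned}$$
by the Lipschitz bound of Lemma 2 at the two endpoints.

Averaging over lines and coordinates, the mean of $J_b(\varepsilon)$ over the cube is at most $\varepsilon^2/(\rho\tau)$. Here $\varepsilon^2=\delta/\sqrt T$ and $J_b\ge0$. By Markov's inequality, $TJ_b(\varepsilon)\le\sqrt T/(\rho\tau)$ outside a set of relative volume at most $\delta$. Now apply Theorem 1. ∎

*Proof of Corollary 2.* For $\|a\|_2=\varepsilon$, equation (2) and the error bound give
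$$p(a)-p(0)+\langle\lambda^*,a\rangle\le\sup_{s\ge0}\big\{\varepsilon s-(s/K_1)^{1/\beta}\big\}.$$
If $\beta<1$, the right side is at most $(K_1\varepsilon)^{1/(1-\beta)}$. If $\beta=1$ and $K_1\varepsilon\le1$, it is zero. Averaging over $a=\varepsilon v$ gives the same bounds for $J(\varepsilon)$.

Take
$$B=m\max\{1200K_1,\ C_0R^2\rho^{-3}\}\,T^{(1-\beta)/2}\ln T.$$
Then (3) holds for large $T$, and $TJ(\varepsilon)\le\sqrt T$. ∎

### 7.6 Unknown margin

Let $\rho$ be the largest constant for which Assumption 2 holds. Suppose $B\le\sqrt T/2$ and that (3) holds with a larger absolute constant $C_0$. We show that the bounds of Theorem 1 are attainable, with larger absolute constants, without knowing $\rho$.

Play arbitrarily for $N=\lfloor B\rfloor$ slots, and let $\hat c$ be the average of their constraints. For a unit vector $y\in\Lambda$, put
$$\hat\varphi(y)=\min_\mu\langle y,\hat c(\mu)\rangle,\qquad\varphi(y)=\min_\mu\langle y,\bar c(\mu)\rangle .$$
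Then
$$\varphi(y)-2R/\sqrt N\le\mathbb E\hat\varphi(y)\le\varphi(y).$$
The upper bound is immediate. For the lower bound, apply Lemma 1 to the functions $\langle y,c^t(\cdot)\rangle$. Each online decision has expected loss at least $\varphi(y)$, while the total loss is at most $N\hat\varphi(y)+2R\sqrt N$.

By McDiarmid's inequality, $\hat\varphi(y)$ is within $\rho/8$ of its mean, except with probability $2e^{-N\rho^2/128}$. Both $\hat\varphi$ and $\varphi$ are 1-Lipschitz. A union bound over a $(\rho/8)$-net of size at most $(24/\rho)^m$ shows that $\sup_y|\hat\varphi(y)-\varphi(y)|\le\rho/2$ with probability at least $1-1/T$. On this event,
$$\rho':=-\tfrac23\max_y\hat\varphi(y)\in[\rho/3,\rho].$$

Run Algorithm 1 on the remaining slots with margin $\rho'$ and initial debt $Z_0=\Pi\sum_{t\le N}c^t(\mu^t)$. If the parameters are inadmissible, play arbitrarily.

Since $\|Z_0\|_2\le B$, the exponential moment bounds of Section 3.2 are unchanged, and the bound in Lemma 7 increases by at most $6B/\rho$. Inequality (4) may still use the comparators of the full horizon, because Lemma 3 allows any fixed comparator and the objectives are nonnegative. The shorter horizon can only decrease $\varepsilon$, and $J$ is nondecreasing. The initial slots add at most $B$ to the regret and to the backlog, and the failure event adds at most one to each expectation. ∎
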